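# An Equivalence–Singularity Dichotomy for a Class of Interacting Markov Chain Monte Carlo Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine what one infinite run of the last level of an interacting Markov chain Monte Carlo algorithm reveals about the levels below it. We consider the algorithms with conditionally independent sampling studied by Bercu, Del Moral and Doucet. The models are Feynman-Kac flows whose potentials are bounded above and away from zero, and whose last transition has a positive density in $L^r$ for some $r>2$. The asymptotic variance of such an algorithm is a sum of one term per level. We prove that two outputs have equivalent laws if their targets and each of these terms agree, and singular laws otherwise. This classification fails for $r<2$. We also show that the relative entropy of $n$ outputs with respect to an independent sample is $(h+o(1))\log n$, where $h$ is given by a determinant formula of Szegő type. Finally, the minimax rate for estimating the asymptotic variance from the output is $(\log n)^{-1/2}$.

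**Key words:** Interacting Markov chain Monte Carlo, Feynman-Kac semigroups, Kakutani dichotomy, Lindeberg method, relative entropy, Cesàro operator.

**AMS Subject Classification:** 60G30, 65C05, 60F15, 60K35.

## 1 Introduction

### 1.1 The output of a multilevel sampler

Let $S^{(0)},\dots,S^{(k)}$ be measurable spaces carrying probability measures linked by nonlinear equations $\pi^{(j)}=\Phi_j(\pi^{(j-1)})$. The interacting Markov chain Monte Carlo (i-MCMC) methods of [9; 12] approximate these measures by running one chain per level. In the class studied by Bercu, Del Moral and Doucet [6], each new state at level $j$ is drawn from the image under $\Phi_j$ of the current occupation measure at level $j-1$. By their central limit theorem, the empirical mean of a bounded function $f$ at level $k$ has asymptotic variance

$$\sigma^2(f)=\sum_{0\le l\le k}\binom{2l}{l}\,\sigma_l^2(f),\tag{1.1}$$

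where $\sigma_l^2(f)$ accounts for the sampling errors made $l$ levels below.

We call the last level the *output*. Its conditional laws converge to the target, so that locally it resembles an independent sample. Yet (1.1) shows that the hidden levels leave a trace in it. We ask how much of them survives: **when can two such algorithms be told apart, without error, from a single infinite output sequence?**

We answer this question for Feynman-Kac models with potentials bounded above and away from zero, under a positivity and integrability condition on the last transition. The target and the individual terms of (1.1) form a complete invariant. Each term can be recovered from the output, although the central limit theorem only displays their sum. When all of them agree, the outputs have the same null events, whatever the hidden spaces, potentials and transitions may be. We also compute the exact rate at which the output separates from an independent sample, and the best rate at which $\sigma^2(f)$ can be estimated from it.

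Earlier fluctuation results for interacting samplers [2; 6; 7; 14] concern empirical averages. To our knowledge, the law of the whole sequence has not been classified. The closest entropy estimates are those of Wang and Zhao [20] for a related model of sequentially interacting diffusions. They bound the entropy increment of the $i$-th particle by $O(1/i)$, which gives an upper bound $O(\log n)$ for $n$ particles; see also [18; 21]. In the present setting we identify the constant, with the hidden levels integrated out, and prove an almost sure version. Whether a hidden process makes conditionally independent observations singular is also the subject of [15; 19], where the hidden process is a renewal sequence.

The main tool is a dimension-free replacement principle, in total variation, for mixtures of product measures. It adapts Lindeberg's method, whose use for general functionals and information quantities is developed in [11; 17]. We combine it with Kakutani's theorem [16] and with an extension to unbounded functions of the multilevel expansion of [6].

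The theorems are stated in section 2 and illustrated in section 3. Sections 4 and 5 contain the expansion and the replacement principle. Sections 6, 7 and 8 prove the three theorems. The appendix contains two matrix lemmas and a counterexample.

### 1.2 Description of the model

Throughout, $k\ge1$, all $\sigma$-fields on state spaces are countably generated, and

$$\Phi_j(\mu)(f)=\frac{\mu(G_{j-1}L_jf)}{\mu(G_{j-1})},\qquad 0<\inf G_{j-1}\le\sup G_{j-1}<\infty,$$

where $L_j$ is a Markov transition from $S^{(j-1)}$ to $S^{(j)}$. Let $\nu_0=\pi^{(0)}$, and let $\nu_1,\dots,\nu_k$ be arbitrary initial laws. Given the levels below $j$, the variables $(X_p^{(j)})_{p\ge0}$ are independent with laws $m_p^{(j)}$, where

$$m_p^{(0)}=\pi^{(0)},\qquad m_0^{(j)}=\nu_j,\qquad m_{p+1}^{(j)}=\Phi_j(\eta_p^{(j-1)}),\qquad \eta_p^{(j)}=\frac1{p+1}\sum_{q\le p}\delta_{X_q^{(j)}}.$$

We call this process a *sampler*. In the *chronological order*, the variables are listed by increasing time and, at a given time, by increasing level. Then $m_p^{(j)}$ is the conditional law of $X_p^{(j)}$ given its predecessors.

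Write $S=S^{(k)}$ and $\pi=\pi^{(k)}$. The output is $Y_p=X_{p+1}^{(k)}$, $p\ge0$, and $P$ is its law on $S^{\mathbb N}$. As in [6], the first order operators are

$$D_jf=\frac{G_{j-1}\,L_j(f-\pi^{(j)}(f))}{\pi^{(j-1)}(G_{j-1})},\qquad D_{i,j}=D_i\cdots D_j,\qquad D_{j+1,j}=\mathrm{Id}.$$

They satisfy $\pi^{(j-1)}D_j=0$. The terms of (1.1) are

$$\sigma_l^2(f)=\operatorname{Var}_{\pi^{(k-l)}}(D_{k-l+1,k}f),\qquad 0\le l\le k,$$

and we set $\sigma_l^2=0$ for $l>k$.

### 1.3 Notation and conventions

We write $\|\cdot\|_\alpha$ for the norm of $L^\alpha(\pi)$ and $\|Z\|_{\mathbb L_\alpha}=\mathbb E(|Z|^\alpha)^{1/\alpha}$. The Hilbert space of centered functions in $L^2(\pi)$ is $H$. For a sequence of scalars or of elements of $H$, $|\cdot|$ is the $\ell^2$ norm, and $|\cdot|_r$ is the $\ell^r$ norm. Operator, Hilbert-Schmidt and total variation norms are $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm tv}$; singular laws are at distance $2$.

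For a law $P$ on $S^{\mathbb N}$, $P_{<n}$ and $P_{\ge n}$ are its marginals on the coordinates $p<n$ and $p\ge n$. The symbols $\sim$ and $\perp$ denote equivalence and singularity. Constants $c$ may vary and may depend on the model, but never on a time index. In estimates involving $\log n$ we take $n\ge2$.

## 2 Classification theorems

Define finite measures by $\lambda_0=\nu_0$ and $\lambda_j=\nu_j+\lambda_{j-1}L_j$. Our regularity condition requires a density for the last transition only.

**Condition $(H_r)$.** *We have $L_k(x,dy)=\ell(x,y)\,\pi(dy)$ with $\ell>0$ and $\ell\in L^r(\lambda_{k-1}\otimes\pi)$.*

The condition becomes weaker as $r$ decreases. When it holds for some $r>2$, we may and do assume that $2<r\le4$.

**Theorem 2.1.** *Consider two samplers with the same output space $S$, the second one marked with primes. Their numbers of levels and their hidden spaces may differ.*

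1. *If $\pi\ne\pi'$, or if $\sigma_l^2(f)\ne\sigma_l'^2(f)$ for some $l$ and some bounded $f$, then $P\perp P'$.*
2. *Otherwise, if both samplers satisfy $(H_r)$ with $2<r\le4$, then $P\sim P'$ and*
$$\|P_{\ge n}-P'_{\ge n}\|_{\rm tv}\le c\,(\log n)^{\max(k,k')-1}\,n^{-(r-2)/4}.$$

The last bound concerns the entire infinite future of the output. The exponent $2$ cannot be lowered, by Proposition 3.1 below. We do not settle the case $r=2$.

Under $(H_r)$ with $r>2$, section 4 provides nonnegative trace class operators $C_1,\dots,C_k$ on $H$ such that $\sigma_l^2(f)=\langle f,C_lf\rangle$ for bounded $f\in H$. Let $\omega$ be the arcsine law on $(0,4)$, whose moments are the coefficients in (1.1):

$$\omega(dx)\propto\frac{dx}{\sqrt{x(4-x)}},\qquad\int x^l\,\omega(dx)=\binom{2l}{l}.$$

Set $F(x)=\sum_{1\le l\le k}x^lC_l$ and

$$h=\frac12\int\Big[\operatorname{tr}F(x)-\log\det\big(\mathrm{Id}+F(x)\big)\Big]\frac{\omega(dx)}{x}.\tag{2.1}$$

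This number is finite, and it is positive unless all the $C_l$ vanish.

**Theorem 2.2.** *Under $(H_r)$ with $r>2$,*

$$\frac1{\log n}\,\log\frac{dP_{<n}}{d\pi^{\otimes n}}(Y_0,\dots,Y_{n-1})\longrightarrow h$$

*almost surely and in $\mathbb L_1$. In particular, $\operatorname{Ent}(P_{<n}\mid\pi^{\otimes n})=(h+o(1))\log n$.*

Information about the hidden levels thus accumulates only logarithmically. This limits the accuracy of error bars computed from the output. Let $\bar f_p=(p+1)^{-1}\sum_{q\le p}f(Y_q)$.

**Theorem 2.3.** *For every sampler and every bounded $f$,*

$$\mathbb E\,\Big|\frac1{\log n}\sum_{p<n}(\bar f_p-\bar f_{n-1})^2-\sigma^2(f)\Big|\le\frac c{\sqrt{\log n}},$$

*where $c$ depends only on $k$, $\sup|f|$ and the ratios $\sup G_j/\inf G_j$.*

*Assume moreover $(H_r)$ with $r>2$, and $\sigma_1^2(f)>0$. For $t\in[1/4,1/2]$, replace $L_k$ by $tL_k+(1-t)\pi$. This preserves the target and $(H_r)$. Let $\sigma^2_{[t]}(f)$ be the resulting asymptotic variance. There is $c'>0$ such that, for all large $n$, every statistic $Z_n$ of $Y_0,\dots,Y_{n-1}$ satisfies*

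$$\sup_t\ \mathbb E_t\,|Z_n-\sigma^2_{[t]}(f)|\ge\frac{c'}{\sqrt{\log n}}.$$

Logarithmic averages of this kind are familiar from quadratic strong laws for martingales [5]. The lower bound contrasts with the polynomial rates available for adaptive Metropolis algorithms [3].

## 3 Examples

**Mixing transitions.** Suppose that $L_k(x,\cdot)\le c\,L_k(x',\cdot)$ for all $x,x'$. Then $\ell$ can be chosen in $[1/c,c]$, and $(H_4)$ holds whatever $L_1,\dots,L_{k-1}$ and the initial laws are. The rate in Theorem 2.1 is then $n^{-1/2}$ up to logarithms.

**Gaussian autoregressions.** Let $S^{(j)}=\mathbb R$, $\nu_j=\mathcal N(0,1)$ and $L_j(x,\cdot)=\mathcal N(\rho x,1-\rho^2)$ with $0<|\rho|<1$. Then $\lambda_j$ and $\pi^{(j)}$ have densities bounded above and below with respect to $\mathcal N(0,1)$. Hence $\ell$ is comparable to the Mehler kernel, and a Gaussian integral shows that $(H_r)$ holds exactly for $r<1+1/|\rho|$. Our theorems therefore apply for every such $\rho$.

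**One hidden level.** Let $k=1$, and let $c_i$ be the eigenvalues of $C_1$. Integrating the identity $\int(1+tx)^{-1}\omega(dx)=(1+4t)^{-1/2}$ in $t$ turns (2.1) into

$$h=\frac18\sum_i\big(\sqrt{1+4c_i}-1\big)^2.$$

**Binary outputs.** Let $S^{(j)}=\{-1,1\}$, $G_j=1$ and $L_j(x,x)=(1+\rho)/2$, with $\pi^{(0)}$ uniform. For $f(x)=x$ we have $\sigma_l^2(f)=\rho^{2l}$ when $l\le k$. The choices $(k,\rho^2)=(2,1/4)$ and $(1,7/16)$ both give $\sigma^2(f)=15/8$. Their outputs obey the same central limit theorem, but they are singular.

Now take $k=1$, $S^{(0)}=(-1,1)$ and $L_1(x,\pm1)=(1\pm x)/2$. Choose any $\pi^{(0)}$ and $G_0$ such that

$$\pi^{(0)}(G_0)=1,\qquad\int xG_0(x)\,\pi^{(0)}(dx)=0,\qquad\int x^2G_0(x)^2\,\pi^{(0)}(dx)=\frac7{16}.$$

All the resulting outputs are equivalent to the output of the binary sampler with $(k,\rho^2)=(1,7/16)$.

Without enough integrability, higher moments of the hidden variables become visible. The following statement is proved in the appendix.

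**Proposition 3.1.** *There are two samplers with $k=1$, satisfying $(H_r)$ for every $r<2$, with the same target and the same terms $\sigma_l^2$, whose outputs are singular.*

## 4 A multilevel expansion of the sampling densities

Let $A(p,q)=1_{q\le p}/(p+1)$, $p,q\ge0$, be the Cesàro matrix. When it acts on vectors indexed by $p<n$, we use the same letter for its $n\times n$ corner.

**Lemma 4.1.** *We have $\|A\|\le2$ on $\ell^2$. For each fixed $l\ge1$,*

$$A^l(p,q)\le\frac c{p+1}\Big(\frac{p+1}{q+1}\Big)^{1/8}1_{q\le p},\tag{4.1}$$

$$\sum_{p<n}\sum_qA^l(p,q)^2=\binom{2l-2}{l-1}\log n+O(1).\tag{4.2}$$

The proof is in the appendix. By (4.1), row $p$ and column $p$ of $A^l$ both have squared norm at most $c/(p+1)$.

We introduce the global errors, the local errors and the normalization errors

$$e_p^{(j)}=\eta_p^{(j)}-\pi^{(j)},\qquad\delta_p^{(j)}=\delta_{X_p^{(j)}}-m_p^{(j)},\qquad\theta_p^{(j)}=-\frac{e_p^{(j)}(G_j)}{\eta_p^{(j)}(G_j)}.$$

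The variables $\theta_p^{(j)}$ are uniformly bounded, and the definition of $\Phi_j$ gives

$$m_{p+1}^{(j)}-\pi^{(j)}=(1+\theta_p^{(j-1)})\,e_p^{(j-1)}D_j.\tag{4.3}$$

The next lemma follows the induction of [6, Proposition 5.2], with integral norms in place of uniform norms. It does not use $(H_r)$.

**Lemma 4.2.** *We have $\pi^{(j)}+\mathbb E\,m_p^{(j)}\le c\lambda_j$. For $\alpha\ge2$,*

$$\|e_p^{(j)}(g)\|_{\mathbb L_\alpha}+\|(m_p^{(j)}-\pi^{(j)})(g)\|_{\mathbb L_\alpha}\le\frac{c\,\|g\|_{L^\alpha(\lambda_j)}}{\sqrt{p+1}}.\tag{4.4}$$

*For $r>2$ and $g\in L^r(\lambda_{k-1})$,*

$$(1+\theta_p^{(k-1)})\,e_p^{(k-1)}(g)=\sum_{l=1}^k\sum_{q\le p}A^l(p,q)\,\delta_q^{(k-l)}(D_{k-l+1,k-1}\,g)+\Xi_p(g),\tag{4.5}$$

*where $\|\Xi_p(g)\|_{\mathbb L_2}\le c\,(p+1)^{-1}\log^{k-1}(p+2)\,\|g\|_{L^r(\lambda_{k-1})}$. The constants depend only on $k$, the exponents and the ratios $\sup G_j/\inf G_j$.*

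**Proof of Lemma 4.2:** Since $\Phi_j(\mu)\le c\,\mu L_j$, the first claim follows by induction on $j$. Together with $\lambda_{j-1}L_j\le\lambda_j$ and Jensen's inequality, it shows that $D_j$ is bounded from $L^\alpha(\lambda_j)$ to $L^\alpha(\lambda_{j-1})$. The variables $\delta_q^{(j)}(g)$ are martingale differences, so the Burkholder and Minkowski inequalities give

$$\Big\|\sum_qa_q\delta_q^{(j)}(g)\Big\|_{\mathbb L_\alpha}\le c\,|a|\,\|g\|_{L^\alpha(\lambda_j)}.\tag{4.6}$$

As sequences, $e^{(j)}=A\delta^{(j)}+A(m^{(j)}-\pi^{(j)})$. Hence (4.4) follows by induction from (4.3) and (4.6). In particular, $\|\theta_p^{(j)}\|_{\mathbb L_\alpha}\le c(p+1)^{-1/2}$ for every $\alpha$.

We have $e^{(0)}=A\delta^{(0)}$. For $j\ge1$, (4.3) yields

$$e_p^{(j)}=(A\delta^{(j)})_p+(Ae^{(j-1)})_pD_j+\frac1{p+1}\Big[\nu_j-\pi^{(j)}-e_p^{(j-1)}D_j+\sum_{q<p}\theta_q^{(j-1)}e_q^{(j-1)}D_j\Big].$$

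By (4.4) and Hölder's inequality with $1/2=1/r+1/\alpha$, the bracket applied to $g$ has $\mathbb L_2$ norm at most $c\log(p+2)\|g\|_{L^r(\lambda_j)}$. By induction, $e_p^{(j)}(g)$ differs from $\sum_{l=0}^j(A^{l+1}\delta^{(j-l)})_p(D_{j-l+1,j}\,g)$ by at most $c(p+1)^{-1}\log^j(p+2)\|g\|_{L^r(\lambda_j)}$ in $\mathbb L_2$. Take $j=k-1$, and bound $\theta_p^{(k-1)}e_p^{(k-1)}(g)$ by Hölder's inequality once more. ∎

For the rest of this section and in section 5, we assume $(H_r)$ with $2<r\le4$. We put $\gamma=1-2/r$ and note that

$$0<\gamma\le1/2,\qquad 1+\gamma\le r/2,\qquad\gamma\ge(r-2)/4.$$

Define

$$\kappa_1(x,y)=\frac{G_{k-1}(x)\,(\ell(x,y)-1)}{\pi^{(k-1)}(G_{k-1})},\qquad\kappa_l(\cdot,y)=D_{k-l+1,k-1}\,\kappa_1(\cdot,y).$$

Then $\kappa_l\in L^r(\lambda_{k-l}\otimes\pi)$. By Fubini's theorem, $\kappa_l(x)=\kappa_l(x,\cdot)$ belongs to $H$ and satisfies $\langle\kappa_l(x),f\rangle=D_{k-l+1,k}f(x)$ for $\lambda_{k-l}$-almost every $x$. Thus $\kappa_l$ is a centered, square integrable, $H$-valued variable under $\pi^{(k-l)}$. Its covariance operator is the trace class operator $C_l$ of section 2.

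Given the lower levels, $Y_p$ has the positive density $1+s_p$ with respect to $\pi$, where

$$s_p(y)=(1+\theta_p^{(k-1)})\,e_p^{(k-1)}(\kappa_1(\cdot,y)).$$

Its linear part is

$$z_p=\sum_{l=1}^k\sum_{q\le p}A^l(p,q)\,u_q^l,\qquad u_q^l=\delta_q^{(k-l)}(\kappa_l).\tag{4.7}$$

In chronological order, the $u_q^l$ are $H$-valued martingale differences. Let $C_{l,q}$ be their conditional covariance operators.

**Proposition 4.3.** *We have $\mathbb E\|u_q^l\|_r^r\le c$ and*

$$\mathbb E\|s_p\|_r^r+\mathbb E\|z_p\|_r^r\le\frac c{(p+1)^{r/2}},\qquad\mathbb E\|s_p-z_p\|_2^2\le\frac{c\log^{2k-2}(p+2)}{(p+1)^2},\tag{4.8}$$

$$\mathbb E\|C_{l,q}-C_l\|_{\rm HS}\le c\,(q+1)^{-\gamma}.\tag{4.9}$$

**Proof of Proposition 4.3:** Apply (4.4), (4.5) and (4.6) to the functions $\kappa_l(\cdot,y)$ and integrate in $y$. This proves everything except (4.9).

Write $m=m_q^{(k-l)}$ and $\kappa=\kappa_l$, so that

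$$C_{l,q}-C_l=(m-\pi^{(k-l)})(\kappa\otimes\kappa)-m(\kappa)\otimes m(\kappa).$$

Summing over an orthonormal basis extends (4.4), for $\alpha=2$, to Hilbert-valued functions. The last term therefore has mean norm at most $c/(q+1)$. In the first term, split $\kappa\otimes\kappa$ according to whether $\|\kappa\|_2\le t$. By (4.4), the bounded part contributes at most $c(q+1)^{-1/2}t^{(4-r)/2}$. By the first claim of Lemma 4.2, the other part contributes at most $ct^{2-r}$. The choice $t=(q+1)^{1/r}$ gives (4.9). ∎

## 5 A replacement principle in total variation

### 5.1 A Gaussian representative

We want to replace the $u_q^l$ by Gaussian variables. A truncation is needed to keep the densities positive. Let $\tau(t)=\frac14\sin(4t)$, so that $|\tau'|\le1$ and

$$|\tau(t+x)-\tau(t)-\tau'(t)x|\le2\min(|x|,x^2)\le2|x|^{r/2}.\tag{5.1}$$

For $v\in H$ put $T(v)=\tau(v)-\pi(\tau(v))$. The map $T$ is $1$-Lipschitz on $H$, and

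$$|T(v)|\le1/2\ \text{ pointwise},\qquad\|T(v)-v\|_2^2\le4\|v\|_r^r.\tag{5.2}$$

To a finite or infinite sequence $v=(v_p)$ in $H$ we associate the probability measure

$$\Pi_v=\bigotimes_p\,(1+T(v_p))\,\pi.$$

Let the $w_q^l$ be independent centered Gaussian elements of $H$ with covariances $C_l$, independent of the sampler. For almost every $y$, the variable $w_q^l(y)$ has variance $\pi^{(k-l)}(\kappa_l(\cdot,y)^2)$. Hence $\mathbb E\|w_q^l\|_r^r\le c$. Define

$$\zeta_p=\sum_{l=1}^k\sum_{q\le p}A^l(p,q)\,w_q^l,\qquad Q=\mathbb E\,\Pi_\zeta.$$

As in (4.8), we have $\mathbb E\|\zeta_p\|_r^r\le c(p+1)^{-r/2}$. The law $Q$ depends only on $\pi$ and the operators $C_l$.

**Proposition 5.1.** *We have $P\sim Q$ and $\|P_{\ge n}-Q_{\ge n}\|_{\rm tv}\le c\,(\log n)^{k-1}n^{-(r-2)/4}$.*

### 5.2 Two comparison lemmas

**Lemma 5.2.** *Let $(t_p)$ and $(v_p)$ be random sequences in $H$ with $1+t_p>0$. Suppose that $\varepsilon_n=\sum_{p\ge n}\mathbb E\|t_p-T(v_p)\|_2^2$ is finite for $n=0$. Then $\mathbb E\bigotimes_p(1+t_p)\pi$ and $\mathbb E\,\Pi_v$ are equivalent, and their marginals on $p\ge n$ are at distance at most $c\sqrt{\varepsilon_n}$.*

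**Proof of Lemma 5.2:** The $p$-th factors are equivalent. Since $1+T(v_p)\ge1/2$, their squared Hellinger distance is at most $2\|t_p-T(v_p)\|_2^2$. These quantities are almost surely summable. By Kakutani's theorem [16], the two products are almost surely equivalent, and so their mixtures are equivalent. The bound follows because the squared Hellinger distance is subadditive over products, and total variation is at most twice the Hellinger distance. ∎

**Lemma 5.3.** *Let $E$ be a finite set, $v\in H^E$ and $a\in\mathbb R^E$. Let $u,u'$ be centered random elements of $H$ with covariances $C,C'$, and suppose that $M=1+\mathbb E\|u\|_r^r+\mathbb E\|u'\|_r^r$ is finite. Then*

$$\|\mathbb E\,\Pi_{v+au}-\mathbb E\,\Pi_{v+au'}\|_{\rm tv}\le c\,|a|^2\|C-C'\|_{\rm HS}+cM\big(|a|_r^2+|a|\,|a|_r^{r/2}+|a|^{2+2\gamma}\big),$$

*where $c$ depends only on $r$.*

**Proof of Lemma 5.3:** For a function $g$ on $S$, regard $N_pg=(g-\pi(g))/(1+T(v_p))$ as a function of the $p$-th coordinate. It is centered under $\Pi_v$, and $\|N_pg\|_{L^\alpha(\Pi_v)}\le4\|g\|_\alpha$ for $\alpha\ge1$. Fix a value of $u$ and set

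$$g_p=N_p\big(\tau(v_p+a_pu)-\tau(v_p)\big),\qquad J(v_p)u=N_p(\tau'(v_p)u),\qquad\dot g_p=a_pJ(v_p)u.\tag{5.3}$$

We expand the density as

$$\frac{d\Pi_{v+au}}{d\Pi_v}=\prod_p(1+g_p)=1+\sum_pg_p+\sum_{p<p'}g_pg_{p'}+R.$$

Products over distinct sets of indices are orthogonal in $L^2(\Pi_v)$. Let $V=\sum_p\Pi_v(g_p^2)$, so that $V\le16|a|^2\|u\|_2^2$. If $V\le1$, then $\Pi_v(R^2)\le\sum_{i\ge3}V^i/i!\le V^3$. If $V>1$, the density has integral one, so $\Pi_v(|R|)\le2+\sqrt V+V\le4V$. In both cases,

$$\Pi_v(|R|)\le4V^{1+\gamma}\le c\,|a|^{2+2\gamma}\|u\|_r^{2+2\gamma}.$$

Next we replace $g_p$ by $\dot g_p$. By (5.1),

$$\|g_p-\dot g_p\|_{L^{r/2}(\Pi_v)}\le8a_p^2\|u\|_r^2,\qquad\|g_p-\dot g_p\|_{L^2(\Pi_v)}\le8|a_p|^{r/2}\|u\|_r^{r/2}.$$

The von Bahr-Esseen inequality [4] states that $\mathbb E|\sum\xi_p|^\alpha\le2\sum\mathbb E|\xi_p|^\alpha$ for independent centered variables and $1\le\alpha\le2$. With $\alpha=r/2$ it gives

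$$\Big\|\sum_p(g_p-\dot g_p)\Big\|_{L^1(\Pi_v)}\le c\,|a|_r^2\|u\|_r^2.$$

For the second order term, write $g_pg_{p'}-\dot g_p\dot g_{p'}=(g_p-\dot g_p)g_{p'}+\dot g_p(g_{p'}-\dot g_{p'})$. Orthogonality gives

$$\Big\|\sum_{p<p'}(g_pg_{p'}-\dot g_p\dot g_{p'})\Big\|_{L^2(\Pi_v)}\le c\,|a|\,|a|_r^{r/2}\|u\|_r^{1+r/2}.$$

The powers of $\|u\|_r$ in these three error terms are at most $r$, so their expectations are at most $M$.

It remains to average $1+\sum\dot g_p+\sum_{p<p'}\dot g_p\dot g_{p'}$ over $u$. Identify $C$ with its kernel $\mathbb E[u(y)u(y')]$, whose norm in $L^2(\pi\otimes\pi)$ is $\|C\|_{\rm HS}$. The average is

$$1+\sum_{p<p'}a_pa_{p'}\,\big(J(v_p)\otimes J(v_{p'})\big)C.$$

The summands are orthogonal and $\|J(v_p)\|\le4$. Replacing $C$ by $C'$ therefore changes this function by at most $16|a|^2\|C-C'\|_{\rm HS}$ in $L^2(\Pi_v)$. ∎

**Proof of Proposition 5.1:** Let $\widetilde P=\mathbb E\,\Pi_z$. By (4.8) and (5.2),

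$$\mathbb E\|s_p-T(z_p)\|_2^2\le c\,(p+1)^{-r/2}\log^{2k-2}(p+2).$$

Since $P=\mathbb E\bigotimes_p(1+s_p)\pi$, Lemma 5.2 proves the proposition with $\widetilde P$ in place of $Q$.

For $0\le N'\le N\le\infty$, modify (4.7) by keeping $u_q^l$ when $N'\le q<N$ and using $w_q^l$ otherwise. Let $P^{N',N}$ be the corresponding mixture of product measures. Thus $P^{0,\infty}=\widetilde P$ and $P^{N,N}=Q$. The columns of $A^l$ are square summable, so Lemma 5.2 applies whenever only finitely many variables are exchanged. For finite $N$, this gives

$$P^{0,N}\sim Q,\qquad P^{N,\infty}\sim\widetilde P.\tag{5.4}$$

We claim that

$$\|P^{N',N}_{\ge n}-P^{N',\infty}_{\ge n}\|_{\rm tv}\le c\,(1+\max(n,N))^{-\gamma}.\tag{5.5}$$

It suffices to prove this on each finite window $E=\{n,\dots,n'\}$, uniformly in $n'$. Replace the $w_q^l$ with $N\le q\le n'$ by the $u_q^l$, one at a time, in chronological order.

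At step $(q,l)$, condition on the predecessors of $X_q^{(k-l)}$ and on all the Gaussian variables except $w_q^l$. The two sequences to be compared are then $v+au_q^l$ and $v+aw_q^l$, where $v$ is fixed and $a=(A^l(p,q))_{p\in E}$. Put $b=1+\max(n,q)$ and $\rho=b/(q+1)\ge1$. By (4.1),

$$|a|^2\le c\,b^{-1}\rho^{1/4},\qquad|a|_r^r\le c\,b^{1-r}\rho^{r/8}.$$

Apply Lemma 5.3 conditionally and take expectations. By Proposition 4.3, this step costs at most

$$c\Big(b^{-1}\rho^{1/4}(q+1)^{-\gamma}+b^{-1-\gamma}\rho^{1/4}+b^{-r/2}\rho^{3/8}+b^{-1-\gamma}\rho^{3/8}\Big)\le c\,b^{-1-\gamma}\rho^{3/4}.$$

The sum over $q\le n$ is $O((n+1)^{-\gamma})$, and for $q>n$ the bound is $c(q+1)^{-1-\gamma}$. This proves (5.5).

Taking $n=0$, we see that $P^{0,N}\to\widetilde P$ and $P^{N,\infty}\to Q$ in total variation. By (5.4), the first limit gives $\widetilde P\ll Q$ and the second gives $Q\ll\widetilde P$. Taking $N'=N=0$ gives the announced rate, since $\gamma\ge(r-2)/4$. ∎

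## 6 Proof of the dichotomy

The terms of (1.1) are recovered by averaging the output repeatedly.

**Proposition 6.1.** *Consider any sampler, a bounded $f$ and $j\ge0$. Let $x=(f(Y_p)-\pi(f))_{p<n}$. Then*

$$\mathbb E\,\Big|\,|A^{j+1}x|^2-\log n\sum_{l=0}^k\binom{2(j+l)}{j+l}\sigma_l^2(f)\Big|\le c\sqrt{\log n},$$

*where $c$ depends only on $j$, $k$, $\sup|f|$ and the ratios $\sup G_i/\inf G_i$.*

**Proof of Theorem 2.1:** Two laws are singular if some sequence of statistics converges in probability to different constants under them. By (4.4), $\bar f_n\to\pi(f)$ in probability, which settles the case $\pi\ne\pi'$.

Suppose that $\pi=\pi'$ and that $P,P'$ are not singular. Proposition 6.1 then gives

$$\int t^j\sum_l\big(\sigma_l^2(f)-\sigma_l'^2(f)\big)t^l\ \omega(dt)=0\qquad\text{for all }j\ge0.$$

The polynomial $\sum_l(\sigma_l^2(f)-\sigma_l'^2(f))t^l$ is thus orthogonal to itself in $L^2(\omega)$, so all its coefficients vanish. This proves the first assertion.

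In the second assertion, the two samplers have the same $\pi$ and the same $C_l$, with $C_l=0$ beyond the last level. They therefore have the same $Q$, and Proposition 5.1 concludes the proof. ∎

**Proof of Proposition 6.1:** Put $\xi_q^0=\delta_{q+1}^{(k)}(f)$, and $\xi_q^l=\delta_q^{(k-l)}(D_{k-l+1,k}f)$ for $1\le l\le k$. By (4.3) and (4.5), applied to the bounded function $g=D_kf$,

$$x=\sum_{l=0}^kA^l\xi^l+\Xi,\qquad\mathbb E|\Xi|^2\le c.$$

List the $\xi_q^l$, $q<n$, chronologically as $(\xi_i)$, and write $|\sum_lA^{j+l+1}\xi^l|^2=\langle\xi,B\xi\rangle$ with $B$ symmetric and nonnegative. By Lemma 4.1, $\|B\|\le c$ and $B_{ii}\le c/(q+1)$ for $i=(q,l)$. Consequently,

$$\|B\|_{\rm HS}^2\le\|B\|\operatorname{tr}B\le c\log n.$$

The $\xi_i$ are bounded martingale differences. Let $v_i$ be their conditional variances. Then

$$\langle\xi,B\xi\rangle-\sum_iB_{ii}v_i=\sum_i\Big[B_{ii}(\xi_i^2-v_i)+2\xi_i\sum_{i'<i}B_{ii'}\xi_{i'}\Big]$$

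is a sum of martingale differences, with second moment at most $c\|B\|_{\rm HS}^2$.

By (4.4), $\mathbb E|v_i-\sigma_l^2(f)|\le c(q+1)^{-1/2}$. Hence $\sum B_{ii}v_i$ is within $O(1)$ in $\mathbb L_1$ of $\sum_l\sigma_l^2(f)\|A^{j+l+1}\|_{\rm HS}^2$, which is evaluated by (4.2). Finally, by the Cauchy-Schwarz inequality, restoring $\Xi$ changes the squared norm by $O(\sqrt{\log n})$ in $\mathbb L_1$. ∎

## 7 Proof of the entropy formula

Assume $(H_r)$ with $2<r\le4$. The covariance operator of $(\zeta_p)_{p<n}$ on $H^n$ is

$$K=K_n=\sum_{l=1}^kA^l(A^l)^*\otimes C_l.$$

Let $\bar C=\sum_lC_l$. By Lemma 4.1,

$$\|K\|\le c,\qquad K_{pp}\le\frac c{p+1}\,\bar C,\qquad\operatorname{tr}K\le c\log n,\tag{7.1}$$

where $K_{pp}$ is the $p$-th diagonal block. Let $\Lambda_n=dQ_{<n}/d\pi^{\otimes n}$. The theorem rests on two lemmas, the first of which is proved in the appendix.

**Lemma 7.1.** *We have $\operatorname{tr}K_n-\log\det(\mathrm{Id}+K_n)=(2h+o(1))\log n$.*

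**Lemma 7.2.** *We have*

$$\mathbb E_Q\log\Lambda_n=\tfrac12\big[\operatorname{tr}K_n-\log\det(\mathrm{Id}+K_n)\big]+o(\log n),\qquad\operatorname{Var}_Q(\log\Lambda_n)\le c\log n.$$

We shall twice use the elementary inequality

$$(1+t)\log^2(1+t)\le t^2,\qquad t>-1.\tag{7.2}$$

**Proof of Theorem 2.2:** Let $n_i=\lceil e^{i^2}\rceil$. The two lemmas, Chebyshev's inequality and the Borel-Cantelli lemma give $\log\Lambda_{n_i}/\log n_i\to h$, $Q$-almost surely.

To fill the gaps, note that $1/\Lambda_n$ is a positive $Q$-martingale. The maximal inequality gives

$$Q\Big(\inf_{n\ge n_i}\log\Lambda_n<\log\Lambda_{n_i}-i\Big)\le e^{-i}.$$

Markov's inequality, applied conditionally at the first time at which $\log\Lambda_n$ exceeds $t$, gives

$$Q\Big(\max_{n\le n_i}\log\Lambda_n>t\Big)\le2\,Q(\log\Lambda_{n_i}>t-1).$$

For $t=(h+\varepsilon)\log n_i$, the right side is $O(i^{-2})$. Since $\log n_{i+1}/\log n_i\to1$, we obtain $\log\Lambda_n/\log n\to h$, $Q$-almost surely.

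By Proposition 5.1, this also holds $P$-almost surely, and $dP_{<n}/dQ_{<n}$ converges almost surely to $dP/dQ\in(0,\infty)$. This proves the almost sure statement for $\Gamma_n=dP_{<n}/d\pi^{\otimes n}$.

It remains to check uniform integrability. For the original sampler, let

$$\Theta_n=\sum_{p<n}\log(1+s_p(Y_p)),\qquad V_n=\sum_{p<n}\|s_p\|_2^2.$$

Given the lower levels, $\Theta_n$ has mean in $[0,V_n]$, and variance at most $V_n$ by (7.2). By (4.8), $\|V_n\|_{\mathbb L_{r/2}}\le c\log n$, and therefore $\|\Theta_n\|_{\mathbb L_{r/2}}\le c\log n$. Both $\Gamma_ne^{-\Theta_n}$ and $1/\Gamma_n$ have mean one. Hence $(\log\Gamma_n-\Theta_n)^+$ and $(\log\Gamma_n)^-$ have tails bounded by $e^{-t}$. It follows that $\log\Gamma_n/\log n$ is bounded in $\mathbb L_{r/2}$, and $r/2>1$. ∎

**Proof of Lemma 7.2:** In this proof all sequences are indexed by $p<n$, and $Y$ has conditional law $\Pi_\zeta$ given $\zeta$. Let $\mathsf M$ be the mutual information between $\zeta$ and $Y$. Then

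$$\mathbb E\log\Lambda_n(Y)=\mathbb E\operatorname{Ent}(\Pi_\zeta\mid\pi^{\otimes n})-\mathsf M.\tag{7.3}$$

We write $T(\zeta)=(T(\zeta_p))_{p<n}$. By (5.2),

$$\mathbb E|T(\zeta)-\zeta|^2\le c.\tag{7.4}$$

*Step 1: the first term.* For $|t|\le1/2$, we have $|(1+t)\log(1+t)-t-t^2/2|\le|t|^{\min(r,3)}$. The series $\sum_p(p+1)^{-\min(r,3)/2}$ converges. Using (7.4), we get

$$\mathbb E\operatorname{Ent}(\Pi_\zeta\mid\pi^{\otimes n})=\tfrac12\mathbb E|T(\zeta)|^2+O(1)=\tfrac12\operatorname{tr}K+O(\sqrt{\log n}).$$

*Step 2: an upper bound for $\mathsf M$.* We use Efroimovich's inequality [13] in the following form. Let $\vartheta$ be a standard Gaussian parameter in $\mathbb R^d$, and let the observation have a differentiable density with centered score and Fisher information matrix $\mathcal I(\vartheta)$. Then their mutual information is at most $\frac12\log\det(\mathrm{Id}+\mathbb E\,\mathcal I(\vartheta))$. This is also [1, Theorem 1], with Gaussian reference measure, after a linear change of parameter.

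Write $\zeta=\sum_i\vartheta_i\phi_i$, with independent standard Gaussian $\vartheta_i$ and orthogonal $\phi_i\in H^n$. Let $\zeta^d$ be the sum of the first $d$ terms. The density of $\Pi_v$ lies in $[2^{-n},2^n]$ and depends continuously on $v$ in $L^1$. The mutual information $\mathsf M_d$ associated with $\zeta^d$ therefore tends to $\mathsf M$.

The score of $\Pi_v$ in a direction $u\in H^n$ is the centered function $\sum_pJ(v_p)u_p$, with $J$ as in (5.3). For $v,u\in H$, define

$$\Delta(v)u=\sqrt{1+T(v)}\,J(v)u-u\ \in L^2(\pi).$$

The operators $\Delta(v)$ are uniformly bounded, and $\Delta(0)=0$. By dominated convergence, $\Delta(v)u$ is continuous in $v$ for each $u$. As $\bar C$ is trace class, $\beta(v)=\|\Delta(v)\bar C^{1/2}\|_{\rm HS}^2$ is bounded and continuous, with $\beta(0)=0$.

For any $\varepsilon>0$, the Fisher information at $v\in H^n$ in the direction $u$ is

$$\sum_p\|u_p+\Delta(v_p)u_p\|_2^2\le|u|^2+\varepsilon|u|^2+(1+\varepsilon^{-1})\sum_p\|\Delta(v_p)u_p\|_2^2.$$

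For nonnegative trace class operators, concavity gives

$$\log\det(\mathrm{Id}+B+B')\le\log\det(\mathrm{Id}+B)+\operatorname{tr}B'.\tag{7.5}$$

Efroimovich's inequality and (7.1) now yield

$$2\mathsf M_d\le\log\det(\mathrm{Id}+K)+\varepsilon\operatorname{tr}K+c(1+\varepsilon^{-1})\sum_{p<n}\frac{\mathbb E\beta(\zeta_p^d)}{p+1}.$$

Let $d\to\infty$. Since $\zeta_p\to0$ in probability, $\mathbb E\beta(\zeta_p)\to0$, and the last sum is $o(\log n)$. As $\varepsilon$ is arbitrary,

$$2\mathsf M\le\log\det(\mathrm{Id}+K)+o(\log n).$$

*Step 3: a lower bound for $\mathsf M$.* Let $H_0\subset H$ be spanned by finitely many bounded orthonormal functions $\varphi_i$. Let $\zeta^\circ$ be the projection of $\zeta$ on $H_0^n$, with covariance $K^\circ$. Put $Z_p=\sum_i\varphi_i(Y_p)\varphi_i$ and $B=K^\circ(\mathrm{Id}+K^\circ)^{-1}$. Consider

$$\Psi=\langle\zeta^\circ,Z\rangle-\tfrac12|\zeta^\circ|^2-\tfrac12\langle Z,BZ\rangle+\tfrac12\log\det(\mathrm{Id}+K^\circ).$$

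For each fixed value of $Z$, the integral of $e^\Psi$ against the law of $\zeta$ is one. The variational formula for relative entropy gives $\mathsf M\ge\mathbb E\Psi$.

Given $\zeta$, the $Z_p$ are independent, and the mean of $Z$ is the projection of $T(\zeta)$. The covariance of $Z_p$ is at most $(1+c\|\zeta_p\|_2)\mathrm{Id}$, where $c$ depends on $H_0$. Using (7.1), (7.4), $B\le\mathrm{Id}$ and $B\le K^\circ$, we find

$$\mathbb E\langle\zeta^\circ,Z\rangle=\operatorname{tr}K^\circ+O(\sqrt{\log n}),$$

$$\mathbb E\langle Z,BZ\rangle\le\operatorname{tr}(BK^\circ)+\operatorname{tr}B+O(\sqrt{\log n})=\operatorname{tr}K^\circ+O(\sqrt{\log n}).$$

Thus $2\mathsf M\ge\log\det(\mathrm{Id}+K^\circ)-O(\sqrt{\log n})$.

Let $U$ be the projection on $H_0^n$. Applying (7.5) to $K=K^{1/2}UK^{1/2}+K^{1/2}(\mathrm{Id}-U)K^{1/2}$ gives

$$\log\det(\mathrm{Id}+K)\le\log\det(\mathrm{Id}+K^\circ)+\operatorname{tr}K-\operatorname{tr}K^\circ.$$

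By (7.1), the last difference is at most $c\log n$ times the trace of $\bar C$ on $H_0^\perp$, with $c$ independent of $H_0$. This trace can be made arbitrarily small. Hence $2\mathsf M\ge\log\det(\mathrm{Id}+K)-o(\log n)$. With (7.3) and Steps 1 and 2, the formula for the mean follows.

*Step 4: the variance.* Let $\Lambda^{(p)}$ be the marginal density of $(Y_q)_{q\ne p}$. Then $\Lambda_n/\Lambda^{(p)}=1+t_p(Y_p)$ is the conditional density of $Y_p$ given the other coordinates, where $t_p=\mathbb E[T(\zeta_p)\mid Y_q,\ q\ne p]$. Apply the Efron-Stein inequality [8, Chapter 3] conditionally on $\zeta$, and then (7.2). This gives

$$\mathbb E\operatorname{Var}(\log\Lambda_n\mid\zeta)\le\sum_p\mathbb E\log^2(1+t_p(Y_p))\le\sum_p\mathbb E\|t_p\|_2^2\le\operatorname{tr}K.$$

Let $\psi(v)=\Pi_v(\log\Lambda_n)$. Its derivative in a direction $u$ is the covariance of $\log\Lambda_n$ with the score. It is therefore bounded in absolute value by $4|u|\operatorname{Var}_{\Pi_v}(\log\Lambda_n)^{1/2}$. Apply the Gaussian Poincaré inequality [8, Chapter 3] to $\psi(\zeta^d)$ and let $d\to\infty$. We obtain $\operatorname{Var}\psi(\zeta)\le16\|K\|\operatorname{tr}K$. The sum of the two bounds is at most $c\log n$. ∎

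## 8 Proof of the estimation bounds

**Proof of Theorem 2.3:** With $x$ as in Proposition 6.1, the vector $(\bar f_p-\bar f_{n-1})_{p<n}$ differs from $Ax$ by a constant vector. By (4.4), its mean squared norm is $n\,\mathbb E(\bar f_{n-1}-\pi(f))^2\le c$. The upper bound follows from Proposition 6.1 with $j=0$ and the Cauchy-Schwarz inequality.

For the lower bound, the modification of $L_k$ leaves the lower levels unchanged and multiplies $D_k$ by $t$. Hence

$$\sigma_{[t]}^2(f)=\sigma_0^2(f)+t^2\big(\sigma^2(f)-\sigma_0^2(f)\big),$$

and the coefficient of $t^2$ is positive. The conditional density of $Y_p$ becomes $1+ts_p\ge1/2$. By convexity, the chi-square bound on relative entropy and (4.8), the output laws satisfy

$$\operatorname{Ent}\big(P^{[t']}_{<n}\mid P^{[t]}_{<n}\big)\le2(t-t')^2\sum_{p<n}\mathbb E\|s_p\|_2^2\le c\,(t-t')^2\log n.$$

Take $t=1/2$ and $t'=t-\varepsilon/\sqrt{\log n}$. For small fixed $\varepsilon$, Pinsker's inequality shows that the two laws are at distance at most $1$. Their minimum then has mass at least $1/2$. The sum of the two risks is therefore at least $\frac12|\sigma_{[t]}^2(f)-\sigma_{[t']}^2(f)|$, which is of order $(\log n)^{-1/2}$. ∎

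## Appendix

### Proof of Lemma 4.1

The norm bound is Hardy's inequality. Expanding the matrix product gives, for $q\le p$,

$$(p+1)A^l(p,q)\le\Big(\sum_{i=q}^p\frac1{i+1}\Big)^{l-1}\le\Big(1+\log\frac{p+1}{q+1}\Big)^{l-1},$$

which implies (4.1). Formula (6.3) of [6] states that

$$(p+1)^2\sum_qA^l(p,q)^2=\binom{2l-2}{l-1}(p+1)+O\big(\log^{2l-2}(p+2)\big).$$

Dividing by $(p+1)^2$ and summing gives (4.2). ∎

### Proof of Lemma 7.1

We first show that the $n\times n$ matrix $A$ commutes with its adjoint up to a bounded trace norm. This is a finite version of the commutator computation of Brown, Halmos and Shields [10]. The $(p,q)$ entry of $A^*A-AA^*$ is $d(\max(p,q))$, where

$$d(i)=\sum_{j=i}^{n-1}\frac1{(j+1)^2}-\frac1{i+1}.$$

Let $E_i$ be the matrix with entries $1_{p\le i}1_{q\le i}$, whose trace norm is $i+1$. Summation by parts gives

$$A^*A-AA^*=\sum_{i=0}^{n-2}\frac{E_i}{(i+1)^2(i+2)}+\Big(\frac1{n^2}-\frac1n\Big)E_{n-1}.$$

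The trace norm of this matrix is at most $2$.

Since $\|A\|\le2$, exchanging two adjacent factors in a fixed word in $A$ and $A^*$ changes its trace by $O(1)$. By (4.2), every word with $m\ge1$ factors of each kind has trace

$$\operatorname{tr}\big(A^m(A^m)^*\big)+O(1)=\log n\int x^m\,\frac{\omega(dx)}x+O(1).$$

Expanding $K_n^i$, for a fixed $i\ge1$, we obtain

$$\frac{\operatorname{tr}K_n^i}{\log n}\longrightarrow\sum_{l_1,\dots,l_i}\operatorname{tr}(C_{l_1}\cdots C_{l_i})\int x^{l_1+\dots+l_i}\,\frac{\omega(dx)}x=\int\operatorname{tr}F(x)^i\,\frac{\omega(dx)}x.$$

The spectra of all the $K_n$ and $F(x)$ lie in one compact interval. On it, write $t-\log(1+t)=tg(t)$ with $g$ continuous, and approximate $g$ within $\varepsilon$ by a polynomial. The errors on the two sides are at most $\varepsilon\operatorname{tr}K_n/\log n$ and $\varepsilon\int x^{-1}\operatorname{tr}F(x)\,\omega(dx)$. Both are $O(\varepsilon)$, which proves the lemma. ∎

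### Proof of Proposition 3.1

Let $S=\{1,2,\dots\}$, $\pi(i)=2^{-i}$, $S^{(0)}=S\times[0,1)$ and $G_0=1$. For a law $\mu$ on $[0,1)$, put

$$\pi^{(0)}=\pi\otimes\mu,\qquad L_1((i,a),\cdot)=a\delta_i+(1-a)\pi.$$

The target is $\pi$, and $\ell((i,a),y)=1-a+a1_{y=i}/\pi(i)$ is positive. Since $\sum_i\pi(i)^{2-r}<\infty$ for $r<2$, condition $(H_r)$ holds for all $r<2$. Moreover, $\sigma_1^2(f)=\mu(a^2)\operatorname{Var}_\pi(f)$. Choose

$$\mu=\delta_{1/4},\qquad\mu'=\tfrac34\delta_0+\tfrac14\delta_{1/2}.$$

These laws have the same second moment, and their third moments are $1/64$ and $1/32$.

Write $X_q^{(0)}=(I_q,a_q)$. Given level $0$, the probability that $Y_p=i$ is

$$b_p=\pi(i)+\frac1{p+1}\sum_{q\le p}\chi_q,\qquad\chi_q=a_q\big(1_{I_q=i}-\pi(i)\big).$$

Let $W_i$ count the triples $2^i\le p_1<p_2<p_3<2^{i+1}$ at which the output equals $i$. The $\chi_q$ are independent and centered, with the same variance in both models. The only term of $\mathbb E(b_{p_1}b_{p_2}b_{p_3})$ that differs between the models is therefore

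$$\frac{\mathbb E\chi_0^3}{(p_2+1)(p_3+1)}=\frac{\mu(a^3)\,\pi(i)(1-\pi(i))(1-2\pi(i))}{(p_2+1)(p_3+1)}.$$

Summing over triples gives $\mathbb E'W_i-\mathbb EW_i\ge c_0>0$ for all $i\ge2$.

Let $B_i$ be the number of $q<2^{i+1}$ with $I_q=i$. It is binomial with mean $2$, and $b_p\le2^{-i}(1+B_i)$ on the window. The number of visits of the output to $i$ in the window is conditionally a sum of independent Bernoulli variables with mean at most $1+B_i$. Hence $(W_i)$ is bounded in $\mathbb L_2$ in both models.

Fix $m$, and let $\mathcal F_m$ be generated by the $X_q^{(0)}$ and $Y_q$ with $q\le m$. Deleting $\chi_0,\dots,\chi_m$ from the $b_p$ makes $\sum b_{p_1}b_{p_2}b_{p_3}$ independent of $\mathcal F_m$. It changes this sum by at most $c_m(1+B_i)^2\sum_{q\le m}|\chi_q|$, which tends to zero in $\mathbb L_1$ as $i\to\infty$. Thus $\mathbb E(W_i\mid\mathcal F_m)-\mathbb EW_i\to0$ in $\mathbb L_1$, and likewise in the second model.

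It follows that $(W_i-\mathbb EW_i,\ W_i-\mathbb E'W_i)$ tends weakly to zero in $L^2(P)\oplus L^2(P')$. By the Banach-Saks theorem, the arithmetic means of a subsequence tend to zero in norm. The corresponding means of the $W_i$ concentrate, under $P$ and $P'$, around values at least $c_0$ apart. Therefore $P\perp P'$. ∎

## References

[1] E. Aras, K.-Y. Lee, A. Pananjady and T. A. Courtade. *A family of Bayesian Cramér-Rao bounds, and consequences for log-concave priors.* arXiv:1902.08582 (2019).

[2] Y. F. Atchadé. *A cautionary tale on the efficiency of some adaptive Monte Carlo schemes.* Ann. Appl. Probab., vol. 20 (2010).

[3] Y. F. Atchadé. *Kernel estimators of asymptotic variance for adaptive Markov chain Monte Carlo.* Ann. Statist., vol. 39 (2011).

[4] B. von Bahr and C.-G. Esseen. *Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$.* Ann. Math. Statist., vol. 36 (1965).

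[5] B. Bercu. *On the convergence of moments in the almost sure central limit theorem for martingales with statistical applications.* Stochastic Process. Appl., vol. 111 (2004).

[6] B. Bercu, P. Del Moral and A. Doucet. *A functional central limit theorem for a class of interacting Markov chain Monte Carlo methods.* Electron. J. Probab., vol. 14, pp. 2130–2155 (2009).

[7] B. Bercu, P. Del Moral and A. Doucet. *Fluctuations of interacting Markov chain Monte Carlo methods.* Stochastic Process. Appl., vol. 122 (2012).

[8] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities.* Oxford University Press (2013).

[9] A. Brockwell, P. Del Moral and A. Doucet. *Sequentially interacting Markov chain Monte Carlo methods.* Ann. Statist., vol. 38, pp. 3387–3411 (2010).

[10] A. Brown, P. R. Halmos and A. L. Shields. *Cesàro operators.* Acta Sci. Math. (Szeged), vol. 26 (1965).

[11] S. Chatterjee. *A generalization of the Lindeberg principle.* Ann. Probab., vol. 34 (2006).

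[12] P. Del Moral and A. Doucet. *Interacting Markov chain Monte Carlo methods for solving nonlinear measure-valued equations.* Ann. Appl. Probab., vol. 20, pp. 593–639 (2010).

[13] S. Y. Efroimovich. *Information contained in a sequence of observations* (in Russian). Problemy Peredachi Informatsii, vol. 15, no. 3, pp. 24–39 (1979).

[14] G. Fort, E. Moulines, P. Priouret and P. Vandekerkhove. *A central limit theorem for adaptive and interacting Markov chains.* Bernoulli, vol. 20 (2014).

[15] M. Harris and M. Keane. *Random coin tossing.* Probab. Theory Related Fields, vol. 109 (1997).

[16] S. Kakutani. *On equivalence of infinite product measures.* Ann. of Math., vol. 49 (1948).

[17] S. B. Korada and A. Montanari. *Applications of the Lindeberg principle in communications and statistical learning.* IEEE Trans. Inform. Theory, vol. 57 (2011).

[18] D. Lacker, L. C. Yeung and F. Zhou. *Quantitative propagation of chaos for non-exchangeable diffusions via first-passage percolation.* arXiv:2409.08882 (2024).

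[19] D. A. Levin, R. Pemantle and Y. Peres. *A phase transition in random coin tossing.* Ann. Probab., vol. 29 (2001).

[20] Z. Wang and X. Zhao. *Quantitative convergence for sequential interacting diffusions via incremental relative entropy.* arXiv:2602.01641 (2026).

[21] Z. Wang and X. Zhao. *A logarithmic fluctuation hierarchy for sequential interacting diffusions.* arXiv:2607.22470 (2026).
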